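\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Entrywise Rank of Isotropic Kernels, up to Polynomial Factors, via Sketched Hyperspherical Harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperspherical harmonics give linear time low-rank approximations of isotropic kernel matrices, but their number grows rapidly with the dimension. We determine how far such expansions can be compressed. For every H\"older continuous isotropic kernel on the unit ball of $\R^d$, $d\ge3$, definite or not, the least rank that achieves entrywise error $\eps$ on all datasets is
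\[
\prod_{1\le j<d/2}\Bigl(1+\frac{\Omega^2}{j^2}\Bigr),
\]
up to a factor polynomial in $d/\eps$ and a change of at most $\eps^2$ in the tolerance. Here $\Omega$ is the bandwidth needed to approximate the kernel in a logarithmic distance variable, and it does not depend on $d$. For the standard compactly supported kernels the formula is explicit. For example, the kernel $\max(0,1-\|x-y\|^2/2)$ needs rank $\exp(\pi\beta/(4\eps))$, up to the same factor, once $d\ge\eps^{-2}$, where $\beta=0.2801\ldots$ is Bernstein's constant. We also show how to sketch the harmonics without enumerating them. Given a data-independent table of radial coefficients, this yields a randomized linear time factorization with error $3\eps/2$ whose rank is within a polylogarithmic factor of the worst-case optimum for error $\eps$.
\end{abstract}

\section{Introduction}
Many kernel methods spend most of their time multiplying by a matrix
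\[
K_{il}=k(\|x_i-y_l\|),\qquad x_i\in\cX,\ y_l\in\cY,
\]
where $\cX$ and $\cY$ are sets of $N$ points. After scaling, the points lie in the unit ball $B^d\subset\R^d$. Analytic methods avoid forming $K$ by separating the variables:
\begin{equation}\label{eq:sep}
\Bigl|k(\|x-y\|)-\sum_{l=1}^r u_l(x)v_l(y)\Bigr|\le\eps\qquad\text{for all }x,y\in B^d.
\end{equation}
Such an expansion gives a rank $r$ approximation of $K$ with entrywise error $\eps$ for every dataset. We write $r_\eps(k,d)$ for the least $r\ge1$ for which~\eqref{eq:sep} holds, with no restriction on the functions $u_l,v_l$.

The Harmonic Decomposition Factorization (HDF) of Ryan and Damle~\cite{ryan} builds an expansion for an arbitrary isotropic kernel. It replaces $k$ by a Chebyshev polynomial approximation, expands the result in hyperspherical harmonics, and compresses the radial coefficients. The harmonics are kept in full, and there are about $\binom{d+p}{p}$ of them up to order $p$. Ryan and Damle identify this as the obstacle in high dimension and ask whether the harmonics can be compressed as well.

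Behind that question is a more basic one. How much of the growth with $d$ is caused by the method, and how much is forced by the kernel? To answer it one must find $r_\eps(k,d)$ as a function of all three arguments.

\subsection{Contributions}
We show that, up to polynomial factors, the kernel and the tolerance enter only through one number. Write the distance $\rho\in(0,2)$ in terms of a variable $w\in\R$:
\begin{equation}\label{eq:w}
w=\log\frac{4-\rho^2}{\rho^2},\qquad \rho(w)=\frac{2}{\sqrt{1+e^w}},\qquad F(w)=k(\rho(w)).
\end{equation}
Let $\cB_\Omega$ be the space of bounded continuous real functions on $\R$ whose Fourier transform is supported in $[-\Omega,\Omega]$. Define the \emph{bandwidth} $\Omega_\eps$ of the kernel and the function $M_d$ by
\[
\Omega_\eps=\inf\{\Omega\ge0:\ \|F-G\|_\infty\le\eps\text{ for some }G\in\cB_\Omega\},
\qquad
M_d(\Omega)=\prod_{1\le j<d/2}\Bigl(1+\frac{\Omega^2}{j^2}\Bigr).
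\]

\paragraph{Standing assumptions.} The kernel $k:[0,2]\to[-1,1]$ is continuous, $d\ge3$, $0<\eps\le1$ and $0<\eta\le\eps/2$. We put $\theta=\eta/10$ and fix $h\in(0,1]$ such that
\begin{equation}\label{eq:h}
|k(\rho)-k(\rho')|\le\theta\qquad\text{whenever }|\rho-\rho'|\le h.
\end{equation}
The letter $Q$ denotes $(d/(\eta h))^C$, where the absolute constant $C$ may change between occurrences. For a fixed H\"older continuous kernel and $\eta\ge\eps^2/2$, we may choose $h$ so that $Q$ is polynomial in $d/\eps$.

\begin{theorem}\label{thm:rank}
Under the standing assumptions,
\[
Q^{-1}M_d(\Omega_{\eps+\eta})\ \le\ r_\eps(k,d)\ \le\ Q\,M_d(\Omega_{\eps-\eta}).
\]
The lower bound also applies to data-dependent approximations. There is a dataset $\cX=\cY$ of at most $(5/h)^d$ points such that, if $K$ is within $\eps$ entrywise of a matrix of rank at most $r$, where $r\ge1$, then $r\ge Q^{-1}M_d(\Omega_{\eps+\eta})$.
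\end{theorem}

For $d$ much smaller than $\Omega$, the function $M_d(\Omega)$ grows roughly like $(2e\Omega/d)^d$. The growth slows near $d=\Omega$, and the limit as $d\to\infty$ is $\sinh(\pi\Omega)/(\pi\Omega)$. Section~\ref{sec:examples} evaluates the bandwidth for the triangular, Epanechnikov, biweight and Wendland kernels. This gives $\log r_\eps(k,d)$ up to an additive $O(\log(d/\eps))$, uniformly in $d$ and $\eps$.

Our second result is that harmonics combined with a random sketch are close to optimal for every kernel. The loss in rank is only polylogarithmic, so the result is informative also when $r_\eps(k,d)$ is smaller than $Q$.

\begin{theorem}\label{thm:alg}
Under the standing assumptions, let $r=r_\eps(k,d)$. There is a table of at most $Q$ real numbers, independent of the data, with the following property. Let $\cX,\cY\subset B^d$ have $N\ge2$ points each, and put $\Lambda=\log(Nd/(\eta h))$. Given the table, a randomized algorithm uses $NrQ\Lambda^3$ real arithmetic operations and returns matrices $U,V$ with $O(r(\eps/\eta)^2\Lambda^5)$ columns. With probability at least $1-1/N$, every entry of $K-UV^T$ is at most $\eps+\eta$ in absolute value.
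\end{theorem}

We prove only the existence of this table. A table that attains the upper bound of Theorem~\ref{thm:rank}, up to a factor $\Lambda^2$, can be computed from a linear program of size $Q$ (Remark~\ref{rem:lp}).

\section{Prior Work}
One family of upper bounds comes from polynomials. Wang, Li and Darve~\cite{wld} obtain rank $\binom{p+d+2}{d+2}$ from a degree $p$ approximation in the squared distance. The HDF~\cite{ryan} organizes such an approximation by harmonic order and shortens its radial part. Section~\ref{sec:examples} shows that no choice of radial coefficients brings an expansion in full sets of harmonics close to the optimum in general.

A second family uses randomness. Random Fourier features~\cite{rahimi} give rank polynomial in $d/\eps$ for positive definite kernels, and random Gegenbauer features~\cite{han} give spectral approximations of positive definite zonal and related kernels. Following Udell and Townsend~\cite{udell}, Budzinskiy~\cite{budzinskiy} uses random projections to obtain entrywise rank $O(\eps^{-2}\log(1/\eps)\log N)$ for a class of entire functions of the squared distance. Signed Fourier features~\cite{wlc} extend sampling to indefinite kernels with an integrable Fourier transform. For the usual compactly supported kernels, that condition fails once $d$ is large. Our upper bound needs neither definiteness nor differentiability.

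It is known that the entrywise rank of a matrix is governed by the least factorization norm of a nearby matrix. Trace norms give the lower bounds and random projections give the upper bounds~\cite{srebro,lee,alon}. We use this principle in both directions. It leaves an optimization over all nearby matrices, and Theorem~\ref{thm:rank} evaluates that optimization for isotropic kernels. Averaging over a symmetry group is the method of Razborov~\cite{razborov}, who treats symmetric Boolean predicates. Daniely~\cite{daniely} uses spherical harmonics to prove mean square lower bounds for functions of an inner product. We know of no earlier formula for the entrywise rank of general isotropic kernels that is uniform in the dimension and sharp in the exponent.

Two further ingredients are borrowed. Lemma~\ref{lem:energy} expresses the conformal invariance of the critical Sobolev seminorm on the sphere~\cite{beckner,branson}. It is closely related to the Fourier correspondence between Jacobi and continuous Hahn polynomials~\cite{koelink}, and we include a short proof. Sketching after every stage of a recursively defined feature map is the idea of Ahle et al.~\cite{ahle} for polynomial kernels. We apply it to the recursion that defines the hyperspherical harmonics.

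\section{Methods}
\subsection{Overview}
A harmonic expansion can be sketched well when its coefficients are small, however many terms it has. We therefore need to know how small the Gegenbauer coefficients of an approximation to $k$ can be. An exact identity converts their size into a Fourier integral in the variable $w$ with weight $M_d$. We use it first to construct an expansion with small coefficients, and then we show how to compress the harmonics. The same identity, read in the other direction, gives the lower bound. Finally we convert an arbitrary expansion~\eqref{eq:sep} into harmonic form, which proves Theorem~\ref{thm:alg}.

\subsection{Methodology}
We use the following standard facts about the sphere $S^{i-1}\subset\R^i$ with its uniform probability measure~\cite{atkinson}. Let $H_j$ be the dimension of the space of harmonics of order $j$. Let $P_j$ be the Gegenbauer polynomial of degree $j$ for this sphere, scaled so that $P_j(1)=1$. We write $P_j^{(i)}$ when the dimension matters. By the addition theorem there are unit vectors $\Upsilon_j(u)\in\R^{H_j}$, whose entries are scaled hyperspherical harmonics, such that
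\begin{equation}\label{eq:add}
P_j(u\cdot v)=\Upsilon_j(u)\cdot\Upsilon_j(v).
\end{equation}
The \emph{coefficients} of a bounded Borel function $g$ on $[-1,1]$ are $c_j=H_j\int gP_j\,d\mu$, where $\mu$ is the distribution of $u\cdot v$. By the Funk--Hecke formula, the integral operator with kernel $g(u\cdot v)$ has eigenvalue $c_j/H_j$ with multiplicity $H_j$. Its trace norm is therefore $\sum_j|c_j|$.

Write $x=a\hat x$ and $y=b\hat y$ with $a,b\in[0,1]$ and $\hat x,\hat y\in S^{d-1}$, choosing a fixed direction at the origin. A \emph{harmonic expansion} of degree $p$ is a function
\begin{equation}\label{eq:harm}
E(x,y)=\sum_{j=0}^pR_j(a,b)\,P_j^{(d)}(\hat x\cdot\hat y),\qquad R_j(a,b)=X_j(a)\cdot Y_j(b),
\end{equation}
where $X_j(a),Y_j(b)\in\R^{s_j}$. We call the $s_j$ its radial ranks, and we define
\[
\operatorname{length}(E)=\sum_jH_js_j,\qquad
\operatorname{weight}(E)=\sup_a\Bigl(\sum_j\|X_j(a)\|^2\Bigr)^{1/2}\sup_b\Bigl(\sum_j\|Y_j(b)\|^2\Bigr)^{1/2}.
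\]
The length is the rank obtained by substituting~\eqref{eq:add}, as in the HDF. The weight will control the rank after sketching.

For the constructions below we fix
\[
p=\Bigl\lceil\frac{4(d+4)}{\theta h^2}\Bigr\rceil,\qquad n=\lceil1/h\rceil .
\]
Both are at most $Q$. We divide $[0,1]$ into $n$ equal intervals and call their midpoints the \emph{shell radii}. Our radial factors are constant on these intervals, so they form finite tables. Rounding $a$ and $b$ to shell radii changes $\|x-y\|$ by at most $h$, and so changes the kernel by at most $\theta$. The same holds when $x$ and $y$ are moved to their nearest points in an $(h/2)$-net. Every subset of $B^d$ has such a net with at most $(5/h)^d$ points.

\begin{lemma}\label{lem:basic}
The function $\log M_d$ is nondecreasing and $\pi$-Lipschitz on $[0,\infty)$. Also $M_d=M_{2\lceil d/2\rceil}$, and $M_{2q+2}(\Omega)\le(1+\Omega^2)M_{2q}(\Omega)$ for $q\ge1$. Finally, $\Omega_{\eps+\eta}\le\Omega_{\eps-\eta}\le3/(\eta h)$.
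\end{lemma}
\begin{proof}
The derivative of $\log M_d$ is $\sum_j2\Omega/(j^2+\Omega^2)\le\int_0^\infty2\Omega/(s^2+\Omega^2)\,ds\le\pi$. The next two claims follow from the definition. For the last, let
\[
\chi(w)=\Bigl(\frac{\sin(w/2)}{w/2}\Bigr)^2 .
\]
Then $\chi\in\cB_1$, $\int\chi=2\pi$, $0\le\chi\le\min(1,4/w^2)$ and $1-\chi\le w^2/12$. Since $\rho'(w)=-\rho(4-\rho^2)/8$ has modulus at most $1$, the function $F$ also satisfies~\eqref{eq:h}. Its convolution with $\Omega\chi(\Omega w)/(2\pi)$ lies in $\cB_\Omega$ and differs from $F$ by at most $\theta+8/(\pi\Omega h)$. For $\Omega=3/(\eta h)$ this is at most $\eta\le\eps-\eta$.
\end{proof}

The next lemma turns an approximation into a polynomial without enlarging its coefficients. For a bounded function $\varphi$ on $S^{i-1}$, put $(\cS\varphi)(u)=\mathbb{E}\,\varphi(z)$, where $z\in S^{i-1}$ has density proportional to $(1+u\cdot z)^p$.

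\begin{lemma}\label{lem:smooth}
Let $3\le i\le d+4$. The operator $\cS$ is a contraction in the supremum and $L^2$ norms. It maps $u\mapsto g(u\cdot v)$ to a polynomial in $u\cdot v$ of degree at most $p$, and it multiplies each coefficient of $g$ by a number in $[-1,1]$. If $\varphi(u)=k(\|au-bv\|)$ with $a,b\in[0,1]$ and $v\in S^{i-1}$, then $\|\cS\varphi-\varphi\|_\infty\le2\theta$.
\end{lemma}
\begin{proof}
The operator is an average. By the Funk--Hecke formula it multiplies harmonics of order $j$ by $\mathbb{E}P_j(u\cdot z)$, which lies in $[-1,1]$ and vanishes for $j>p$. The variable $\|u-z\|^2/4$ has the Beta distribution with parameters $\frac{i-1}2$ and $\frac{i-1}2+p$, so $\mathbb{E}\|u-z\|^2\le2i/p$. By~\eqref{eq:h} and Markov's inequality, $|\cS\varphi-\varphi|\le\theta+4i/(ph^2)\le2\theta$.
\end{proof}

We can now explain the variable $w$. Unit vectors at distance $\rho(w)$ have inner product
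\[
t=1-\rho^2/2=\tanh(w/2).
\]
Thus $F(w)=f(t)$, where $f(t)=k(\sqrt{2-2t})$. In general we use lowercase and uppercase letters for the same function of $t$ and of $w$. Geometrically, $w/2$ is the axial coordinate of the cylinder that is conformal to the sphere with its poles removed. For $q\ge1$ define
\[
\cE_q(G)=\frac1{2\pi}\int_\R|\widehat{G'}(\xi)|^2M_{2q}(\xi)\,d\xi,
\qquad
\omega_j=\frac{j(j+2q-1)}{2j+2q-1}\in[j/2,\,j],
\]
where $\widehat{G'}(\xi)=\int G'(w)e^{-i\xi w}\,dw$.

\begin{lemma}\label{lem:energy}
Let $G(w)=g(\tanh(w/2))$, and let $c_j$ be the coefficients of $g$ on $S^{2q}$.
\begin{enumerate}
\item[(a)] If $g$ is a polynomial, then $\cE_q(G)=\sum_j\omega_jc_j^2$.
\item[(b)] If $G\in\cB_\Omega$ for some $\Omega$ and $G'\in L^2$, then $\omega_jc_j^2\le\cE_q(G)$ for every $j$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:energy}. The weights $\omega_j$ depend on the dimension only through a factor between $1/2$ and $1$, so the effect of the dimension is carried by $M_{2q}$.

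\subsection{Analytic Expansion}
\begin{proposition}\label{prop:exp}
There is a harmonic expansion of degree $p$, with radial ranks at most $n$ and weight at most $Q\,M_d(\Omega_{\eps-\eta})^{1/2}$, that approximates the kernel on $B^d\times B^d$ to within $\eps-5\theta$.
\end{proposition}
\begin{proof}
Put $q=\lceil d/2\rceil+1$, so that $d+3\le2q+1\le d+4$. Put $\Omega=\Omega_{\eps-\eta}+1$ and choose $G_0\in\cB_\Omega$ with $\|F-G_0\|_\infty\le\eps-10\theta$. In particular $\|G_0\|_\infty\le2$.

\emph{Step 1: an approximation of finite energy.} Let $W=4/(\theta h)$ and $T=W/\theta$, and define
\[
F_0(w)=k(2)+\frac{k(0)-k(2)}{2\pi}\int_{-\infty}^w\chi,\qquad
G_1(w)=F_0(w)+\chi(w/T)\bigl(G_0(w)-F_0(w)\bigr).
\]
Then $F_0\in\cB_1$, $|F_0|\le1$, $G_1\in\cB_{\Omega+1}$ and $|G_1|\le2$.

For $|w|\ge W$, the distance $\rho(w)$ is within $2e^{-W/2}\le h$ of its limit $0$ or $2$. Hence $F$ is within $\theta$ of its limit, and $F_0$ is within $4/(\pi W)\le\theta$ of the same limit. So $|F-F_0|\le2\theta$ there. For $|w|\le W$ we have $(1-\chi(w/T))|F-F_0|\le\theta^2/6$. Since $G_1$ is a pointwise convex combination of $G_0$ and $F_0$,
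\[
\|F-G_1\|_\infty\le\eps-8\theta .
\]

The function $G_1-F_0$ has $L^2$ norm at most $3\sqrt{2\pi T}$ and lies in $\cB_{\Omega+1}$. Also $\|F_0'\|_2\le1$. By Plancherel's theorem, $\|G_1'\|_2\le1+3(\Omega+1)\sqrt{2\pi T}$. Lemma~\ref{lem:basic} now gives
\[
\cE_q(G_1)\le M_{2q}(\Omega+1)\,\|G_1'\|_2^2\le Q\,M_d(\Omega_{\eps-\eta}).
\]

\emph{Step 2: a polynomial with small coefficients.} The constant coefficient of $g_1$ on $S^{2q}$ has modulus at most $2$. By Lemma~\ref{lem:energy}(b), the others have modulus at most $(2\cE_q(G_1))^{1/2}$. Apply $\cS$ to $g_1$ on this sphere. By Lemma~\ref{lem:smooth} with $a=b=1$, we obtain a polynomial $g=\sum_{j\le p}c_jP_j^{(2q+1)}$ with
\begin{equation}\label{eq:poly}
\|f-g\|_\infty\le\eps-6\theta,\qquad A_0:=\sum_j|c_j|\le Q\,M_d(\Omega_{\eps-\eta})^{1/2}.
\end{equation}

\emph{Step 3: from the sphere to the ball.} For shell radii $a,b$ and $u,v\in S^{d-1}$, define $R_j(a,b)$ by
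\begin{equation}\label{eq:radial}
g\bigl(1-\tfrac12\|au-bv\|^2\bigr)=\sum_{j=0}^pR_j(a,b)P_j^{(d)}(u\cdot v).
\end{equation}
Put $c=1-(a^2+b^2)/2\ge0$ and $e=|a-b|/\sqrt2$. The vectors
\[
(\sqrt{ab}\,u,\ \sqrt c,\ e,\ 0)\qquad\text{and}\qquad(\sqrt{ab}\,v,\ \sqrt c,\ 0,\ e)
\]
are unit vectors in $\R^{d+3}\subseteq\R^{2q+1}$, and their inner product is $1-\frac12\|au-bv\|^2$. By~\eqref{eq:add} on $S^{2q}$, the left side of~\eqref{eq:radial} equals $\Phi(u)\cdot\Psi(v)$ for vectors of norm $\sqrt{A_0}$. Its trace norm on $L^2(S^{d-1})$ is thus at most $A_0$, which means $\sum_j|R_j(a,b)|\le A_0$.

Take $X_j(a)\in\R^n$ to be the coordinate vector of the shell $a$, and take $Y_j(b)=(R_j(a,b))_a$. The weight is at most $\sqrt{(p+1)n}\,A_0$. Rounding the radii adds $\theta$ to the error in~\eqref{eq:poly}.
\end{proof}

\subsection{Compression of the Harmonics}
The expansion in Proposition~\ref{prop:exp} can be far longer than the rank we want, so we must compress its harmonics without listing them. We use the subsampled randomized Hadamard transform, a standard variant of the construction of Ailon and Chazelle~\cite{ailon}.

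\begin{lemma}\label{lem:jl}
Let $0<\delta,\zeta<1$. There is a random linear map $\Pi:\R^D\to\R^m$ with $m=O(\delta^{-2}\log^2(2ND/\zeta))$ that can be applied in $O(D\log(2D)+m)$ operations. For any $2N$ fixed vectors, with probability at least $1-\zeta$, all pairs $z,z'$ among them, including $z=z'$, satisfy $|\Pi z\cdot\Pi z'-z\cdot z'|\le\delta\|z\|\|z'\|$.
\end{lemma}
\begin{proof}
Pad $D$ to a power of two and normalize the vectors. Apply independent random signs and then the orthogonal Hadamard transform. By Hoeffding's inequality, with probability $1-\zeta/2$ all resulting coordinates satisfy $D\tilde z_l^2\le B$, where $B=O(\log(2ND/\zeta))$. For a uniform index $l$, the variable $D\tilde z_l\tilde z'_l$ then has mean $z\cdot z'$, modulus at most $B$, and second moment at most $B$. Keep $m$ independent uniform coordinates, scale them by $\sqrt{D/m}$, and apply Bernstein's inequality and a union bound.
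\end{proof}

For $i\ge3$, write $u,v\in S^{i-1}$ as $u=(\cos\phi,\sin\phi\;u')$ and $v=(\cos\psi,\sin\psi\;v')$ with $u',v'\in S^{i-2}$. Gegenbauer's addition formula~\cite[\S18.18(ii)]{dlmf} states that
\begin{equation}\label{eq:gegen}
P_j^{(i)}(u\cdot v)=\sum_{l=0}^j\lambda^{(i)}_{jl}(\phi)\,\lambda^{(i)}_{jl}(\psi)\,P_l^{(i-1)}(u'\cdot v'),
\end{equation}
where $\lambda^{(i)}_{jl}(\phi)$ is an explicit positive constant times $\sin^l\!\phi\;P^{(i+2l)}_{j-l}(\cos\phi)$. Taking $u=v$ shows that
\begin{equation}\label{eq:unit}
\sum_l\lambda^{(i)}_{jl}(\phi)^2=1 .
\end{equation}
The hyperspherical harmonics are generated by $\Upsilon_j^{(i)}(u)=\bigoplus_l\lambda^{(i)}_{jl}(\phi)\Upsilon_l^{(i-1)}(u')$, where $\oplus$ denotes concatenation. We insert an independent map from Lemma~\ref{lem:jl} at every step:
\begin{equation}\label{eq:rec}
Z_j^{(2)}(\cos\phi,\sin\phi)=(\cos j\phi,\sin j\phi),\qquad
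Z_j^{(i)}(u)=\Pi_{ij}\Bigl(\bigoplus_{l=0}^j\lambda^{(i)}_{jl}(\phi)\,Z_l^{(i-1)}(u')\Bigr).
\end{equation}
Because of~\eqref{eq:unit}, the errors made at different steps add without being amplified.

\begin{proposition}\label{prop:sketch}
Let $E$ be a harmonic expansion of degree $p$ with tabulated radial factors, radial ranks at most $Q$, and weight at most $A$, where $A\ge\theta$. Put $\Lambda_A=\Lambda+\log(A/\theta)$. In $N(A/\theta)^2Q\Lambda_A^3$ operations one can compute $U,V$ with $O((A/\theta)^2\Lambda_A^2)$ columns such that, with probability at least $1-1/N$, $UV^T$ is within $\theta$ of $E$ on $\cX\times\cY$.
\end{proposition}
\begin{proof}
Use accuracy $\delta=\theta/(4dA)$ for the maps $\Pi_{ij}$, and accuracy $\theta/(4A)$ for one further map $\Pi$. Give each map failure probability $1/(Nd(p+1))$. There are at most $d(p+1)$ maps, and each is independent of its inputs. With probability at least $1-1/N$ they all succeed, which we now assume.

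Let $e_i$ be the largest value of $|Z_j^{(i)}(u)\cdot Z_j^{(i)}(v)-P_j^{(i)}(u\cdot v)|$ over $j\le p$ and over the directions $u,v\in S^{i-1}$ that arise from the data, including $u=v$. Then $e_2=0$. Suppose $e_{i-1}\le1$. By~\eqref{eq:gegen},~\eqref{eq:unit} and the Cauchy--Schwarz inequality, the concatenated vectors in~\eqref{eq:rec} have inner products within $e_{i-1}$ of $P_j^{(i)}(u\cdot v)$. Their squared norms are therefore at most $2$, and $e_i\le e_{i-1}+2\delta$. By induction, $e_d\le\theta/(2A)\le1/2$.

The rows of $U$ and $V$ are
\begin{equation}\label{eq:rows}
\Pi\Bigl(\bigoplus_jX_j(a)\otimes Z_j^{(d)}(\hat x)\Bigr)\qquad\text{and}\qquad
\Pi\Bigl(\bigoplus_jY_j(b)\otimes Z_j^{(d)}(\hat y)\Bigr).
\end{equation}
Before $\Pi$ is applied, their inner product differs from $E(x,y)$ by at most $e_d\sum_j|R_j(a,b)|\le e_dA\le\theta/2$. The product of their norms is at most $2A$, so $\Pi$ adds at most $\theta/2$.

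Each $Z_j^{(i)}$ has $O(d^2(A/\theta)^2\Lambda_A^2)$ entries, and each map acts on at most $Q$ such vectors. The values $\lambda^{(i)}_{jl}(\phi)$ cost at most $Q$ operations per point by the three-term recurrence. The operation count follows from Lemma~\ref{lem:jl}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rank}]
Apply Proposition~\ref{prop:sketch} to the expansion from Proposition~\ref{prop:exp}, with $\cX=\cY$ an $(h/2)$-net of $B^d$. Here $\log N\le d\log(5/h)$, and $\log A\le Q$ by Lemma~\ref{lem:basic}. The rank is thus at most $Q\,M_d(\Omega_{\eps-\eta})$. Fix a successful outcome, and give every point of the ball the features of its nearest net point. The total error is at most $(\eps-5\theta)+\theta+\theta\le\eps$.
\end{proof}

\begin{remark}\label{rem:lp}
The bandwidth does not have to be known. Minimize $\sum_j|c_j|$ subject to $|f-g|\le\eps-6\theta$ at the points $t=\cos\phi$, where $\phi$ runs over a grid in $[0,\pi]$ of spacing at most $\theta/(4p)$. This linear program has size at most $Q$, and by~\eqref{eq:poly} its value is at most $A_0$. Bernstein's inequality for trigonometric polynomials shows that any feasible $g$ is bounded by $4$ and varies by at most $\theta$ between grid points. So $\|f-g\|_\infty\le\eps-4\theta$. Step 3 and Proposition~\ref{prop:sketch} then give a factorization with error at most $\eps$ and rank at most $Q\,M_d(\Omega_{\eps-\eta})\Lambda^2$.
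\end{remark}

\subsection{Lower Bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
Put $q=\lceil d/2\rceil-1\ge1$, so that $B^d$ contains a unit sphere $S^{2q}$. Let $\cX=\cY$ be an $(h/2)$-net of this sphere. It suffices to prove the claim for this dataset.

Suppose a matrix of rank at most $r$ is within $\eps$ of $K$ entrywise. Extend it to a function $L$ on $S^{2q}\times S^{2q}$ by a Borel nearest point map. Then $|L(u,v)-f(u\cdot v)|\le\eps+\theta$ and $|L|\le2$. As an operator, $L$ has rank at most $r$ and Hilbert--Schmidt norm at most $2$. Its trace norm is therefore at most $2s$, where $s=\sqrt r$.

Average $L(Ou,Ov)$ over all orthogonal matrices $O$. The result depends only on $u\cdot v$, is within $\eps+\theta$ of $f$, and has trace norm at most $2s$. Lemma~\ref{lem:smooth} turns it into a polynomial $g=\sum_{j\le p}c_jP_j$ with
\[
\|f-g\|_\infty\le\eps+3\theta,\qquad\sum_j|c_j|\le2s .
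\]
By Lemma~\ref{lem:energy}(a), $\cE_q(G)\le4ps^2$.

For $\Omega\ge1$, define the high frequency part of $G$ by
\[
G_{>}(w)=\frac1{2\pi}\int_{|\xi|>\Omega}\frac{\widehat{G'}(\xi)}{i\xi}\,e^{i\xi w}\,d\xi .
\]
The Cauchy--Schwarz inequality and the monotonicity of $M_{2q}$ give
\[
\|G_>\|_\infty^2\le\frac{\cE_q(G)}{\pi\Omega M_{2q}(\Omega)}\le\frac{2ps^2}{M_{2q}(\Omega)} .
\]
The function $G-G_>$ is real, bounded and continuous, and its derivative has no frequencies outside $[-\Omega,\Omega]$. Hence it lies in $\cB_\Omega$. If $M_{2q}(\Omega)\ge2ps^2/\theta^2$, it is within $\eps+4\theta\le\eps+\eta$ of $F$, so $\Omega\ge\Omega_{\eps+\eta}$.

Thus $M_{2q}(\Omega)<2ps^2/\theta^2$ whenever $1\le\Omega<\Omega_{\eps+\eta}$. Since $M_{2q}$ is continuous and $M_{2q}(1)\le e^\pi$,
\[
M_{2q}(\Omega_{\eps+\eta})\le\max(e^\pi,\ 2ps^2/\theta^2).
\]
Finally $M_d=M_{2q+2}$, so Lemma~\ref{lem:basic} gives $M_d(\Omega_{\eps+\eta})\le Qs^2=Qr$.
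\end{proof}

\begin{remark}\label{rem:block}
The proof uses the rank only through the trace norm, so it also limits domain decomposition. Partition the same matrix into blocks $I_b\times J_b$, and approximate block $b$ to entrywise error $\eps$ with rank $r_b$. Suppose the ranks of the blocks that meet any one row or column sum to at most $s$, where $s\ge1$. Let $\nu(I)$ be the measure of the part of the sphere that the nearest point map sends to $I$. The trace norm is at most
\[
\sum_b2\sqrt{r_b\,\nu(I_b)\nu(J_b)}\le\sum_br_b\bigl(\nu(I_b)+\nu(J_b)\bigr)\le2s .
\]
Hence $s\ge Q^{-1}M_d(\Omega_{\eps+\eta})^{1/2}$ for every partition.
\end{remark}

\subsection{Optimality and Complexity}
The factor $Q$ in the rank can be avoided by keeping some harmonics exactly and sketching the rest.

\begin{proposition}\label{prop:split}
Let $r=r_\eps(k,d)$ and $\ell=\lfloor\log_2n\rfloor+1$. There are harmonic expansions $E^0$ and $E^1$ of degree $p$, with radial ranks at most $n\ell^2$, such that $E^0+E^1$ approximates the kernel on $B^d\times B^d$ to within $\eps+4\theta$ and
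\[
\operatorname{length}(E^0)\le2r\ell^2,\qquad\operatorname{weight}(E^1)\le12\,\eps\sqrt r\,\ell^{3/2}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: symmetrization.} Take an expansion~\eqref{eq:sep} with $r$ terms. Restrict it to the shell radii, and replace directions by their nearest points in a finite $(h/2)$-net of $S^{d-1}$. This gives a Borel function $L(a,u;b,v)$ of rank at most $r$ that is within $\eps+\theta$ of $k(\|au-bv\|)$.

Put $L^O(a,u;b,v)=L(a,Ou;b,Ov)$. Let $\bar L$ be the average of $L^O$ over orthogonal $O$, and apply $\cS$ in the variable $u$. By Lemma~\ref{lem:smooth},
\[
\cS\bar L=\sum_{j=0}^pR_j(a,b)P_j(u\cdot v)
\]
for some $n\times n$ matrices $R_j$. This function is within $\eps+3\theta$ of the kernel at the shell radii, and so within $\eps+4\theta$ on the ball. It remains to split it.

Let $I,J$ be nonempty sets of shell radii, each with the uniform probability measure. Regard our functions as operators from $L^2(J\times S^{d-1})$ to $L^2(I\times S^{d-1})$. Each $L^O-L$ has rank at most $2r$. It is bounded by $2(\eps+\theta)$, because the kernel is invariant under $O$. So its trace norm is at most
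\[
2(\eps+\theta)\sqrt{2r}\le\tau:=3\eps\sqrt r .
\]
The same bound holds for $\bar L-L$, and for $\cS\bar L-\cS L$. Since $\cS L$ has rank at most $r$, the singular values of $\cS\bar L$ after the first $r$ sum to at most $\tau$. It follows that at most $2r$ singular values exceed $\tau/r$, and that the others sum to at most $2\tau$.

\emph{Step 2: splitting one block.} The singular values of $\cS\bar L$ are those of the matrices $R_j[I,J]/(H_j\sqrt{|I||J|})$, each repeated $H_j$ times. Split their singular value decompositions at the threshold $\tau/r$. We obtain $R_j[I,J]=R_j^0+R_j^1$ with
\[
\sum_jH_j\operatorname{rank}R_j^0\le2r,\qquad\sum_j\|R_j^1\|_{\mathrm{tr}}\le2\tau\sqrt{|I||J|}.
\]
Write $R_j^1=U_j\Sigma_jV_j^T$. Let $X_j(a)$ be the rows of $(|I|/|J|)^{1/4}U_j\Sigma_j^{1/2}$, and let $Y_j(b)$ be the rows of $(|J|/|I|)^{1/4}V_j\Sigma_j^{1/2}$. Then $\sum_j\|X_j(a)\|^2$ has mean at most $2\tau$ over $I$, and $\sum_j\|Y_j(b)\|^2$ has mean at most $2\tau$ over $J$.

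Call $a$ \emph{heavy} if the first sum exceeds $4\tau\ell$, and call $b$ heavy if the second exceeds $4\tau$. There are fewer than $|I|/(2\ell)$ heavy $a$ and fewer than $|J|/2$ heavy $b$.

\emph{Step 3: covering all pairs of radii.} Start with $I$ equal to the set of all shell radii. Let $J_0$ also be this full set, and let $J_{v+1}$ be the set of heavy $b$ for the block $I\times J_v$. At most $\ell$ of the sets $J_v$ are nonempty. Let $I'$ be the set of $a$ that are heavy for at least one of these blocks, so that $|I'|<|I|/2$.

On $(I\setminus I')\times(J_v\setminus J_{v+1})$, use the splitting computed for $I\times J_v$. Then repeat the procedure with $I'$ in place of $I$. After at most $\ell$ rounds, the pairs of radii are partitioned into at most $\ell^2$ rectangles. Each $a$ and each $b$ occurs in at most $\ell$ of them.

Extend the radial factors of each rectangle by zero and concatenate them. The parts $R_j^0$ form an expansion of length at most $2r\ell^2$. The parts $R_j^1$ form an expansion of weight at most $(4\tau\ell^2)^{1/2}(4\tau\ell)^{1/2}=4\tau\ell^{3/2}$.
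\end{proof}

\begin{algorithm}[t]
\caption{Sketched harmonic factorization}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: radial tables of $E^0$ and $E^1$, datasets $\cX,\cY$.
\STATE \textbf{Output}: matrices $U,V$ with $K\approx UV^T$.
\STATE Draw the maps $\Pi_{ij}$ and $\Pi$ of Proposition~\ref{prop:sketch}.
\FOR{$x=a\hat x\in\cX$}
  \STATE Compute the spherical coordinates of $\hat x$ and the vectors $Z_0^{(2)},\dots,Z_p^{(2)}$.
  \FOR{$i=3,\dots,d$}
    \STATE Compute $Z_0^{(i)},\dots,Z_p^{(i)}$ by~\eqref{eq:rec}.
  \ENDFOR
  \STATE $U[x,:]\gets\Bigl(\bigoplus_jX_j^0(a)\otimes\Upsilon_j(\hat x)\Bigr)\oplus\Pi\Bigl(\bigoplus_jX_j^1(a)\otimes Z_j^{(d)}(\hat x)\Bigr)$
\ENDFOR
\STATE Form $V$ from $\cY$, $Y_j^0$ and $Y_j^1$ in the same way, with the same maps.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The table consists of the radial factors from Proposition~\ref{prop:split} and the bound $A=12\eps\sqrt r\,\ell^{3/2}$. It has at most $Q$ entries. If $r\ge N$, evaluate $E^0+E^1$ at every pair by~\eqref{eq:harm}. This takes $N^2Q\le NrQ$ operations and gives a factorization with $N\le r$ columns.

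Otherwise run Algorithm~\ref{alg:main}. The part $E^0$ is represented exactly by~\eqref{eq:add}, using only the orders $j$ that occur in it. It needs at most $2r\ell^2$ columns, and each entry costs at most $Q$ operations. Proposition~\ref{prop:sketch} applies to $E^1$. Since $r<N$, both $\ell$ and $\Lambda_A$ are $O(\Lambda)$. This part therefore has $O(r(\eps/\eta)^2\Lambda^5)$ columns and costs $NrQ\Lambda^3$ operations. The total error is at most $\eps+5\theta\le\eps+\eta$.
\end{proof}

\subsection{Limitations}
Theorem~\ref{thm:rank} does not resolve factors polynomial in $d/\eps$. It determines $\log r_\eps(k,d)$ to leading order only when the rank is superpolynomial. For the Gaussian, Cauchy and Mat\'ern kernels, random Fourier features already give polynomial rank, and only Theorem~\ref{thm:alg} adds information.

Both theorems concern entrywise error and the worst dataset. A particular dataset, or a mean square error criterion, may allow a much smaller rank. The time per point in Theorem~\ref{thm:alg} contains the factor $Q$, so the HDF remains faster for smooth kernels in low dimension. Our operation counts assume exact arithmetic, and we have not implemented the algorithm.

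\section{Examples}\label{sec:examples}
We now evaluate the formula for kernels with one break point. Write $w_+=\max(w,0)$. For an integer $m\ge1$, let $\beta_m$ be the infimum of $\|w_+^m-G\|_\infty$ on $\R$ over entire functions $G$ of exponential type at most $1$. Appendix~\ref{app:band} shows that $0<\beta_m<\infty$.

Bernstein proved that the best error of degree $p$ polynomial approximation to $|t|$ on $[-1,1]$ is $(\beta+o(1))/p$. He also proved that the same constant $\beta$ is the best error of approximation to $|w|$ on $\R$ by entire functions of type at most $1$; see~\cite{lubinsky}. Thus $\beta_1=\beta/2$, where $\beta=0.280169\ldots$~\cite{varga}.

\begin{corollary}\label{cor:kink}
Let $0<\sigma<2$ and $|k|\le1$. Suppose that $k$ is $C^{m-1}$ on $[0,2]$, that it is $C^{m+1}$ on each of $[0,\sigma]$ and $[\sigma,2]$, and that $k^{(m)}$ jumps by $\Delta\ne0$ at $\sigma$. Put
\[
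\kappa=\frac{\sigma(4-\sigma^2)}8\Bigl(\frac{\beta_m|\Delta|}{m!}\Bigr)^{1/m},\qquad\Omega=\kappa\,\eps^{-1/m}.
\]
Then, for all $d\ge3$ and $0<\eps\le1$,
\[
\log r_\eps(k,d)=\frac d2\log\Bigl(1+\frac{4\Omega^2}{d^2}\Bigr)+2\Omega\arctan\frac d{2\Omega}+O\Bigl(\log\frac d\eps\Bigr),
\]
where the implied constant depends only on $k$.
\end{corollary}

The proof is in Appendix~\ref{app:band}. Table~\ref{tab:kernels} lists the constants for four common kernels. In each case $\kappa$ stays bounded as the support radius $\sigma$ tends to zero.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\toprule
Kernel & $k(\rho)$ & $m$ & $\kappa$\\
\midrule
Triangular & $(1-\rho/\sigma)_+$ & 1 & $(4-\sigma^2)\beta/16$\\
Epanechnikov & $(1-\rho^2/\sigma^2)_+$ & 1 & $(4-\sigma^2)\beta/8$\\
Biweight & $(1-\rho^2/\sigma^2)_+^2$ & 2 & $(4-\sigma^2)\beta_2^{1/2}/4$\\
Wendland & $(1-\rho/\sigma)_+^4(1+4\rho/\sigma)$ & 4 & $(4-\sigma^2)(5\beta_4)^{1/4}/8$\\
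\bottomrule
\end{tabular}
\caption{The bandwidth of each kernel is $\Omega_\eps=\kappa\eps^{-1/m}+O(1)$.}\label{tab:kernels}
\end{table}

To see what compressing the harmonics gains, take the Epanechnikov kernel with $\sigma=\sqrt2$. On the unit sphere it is $f(t)=t_+$, and $\Omega=\beta/(4\eps)$. For $d\ge\eps^{-2}$ the main terms in Corollary~\ref{cor:kink} sum to $\pi\Omega+O(1)$, so
\[
r_\eps(k,d)=\exp\Bigl(\frac{\pi\beta}{4\eps}+O\bigl(\log(d/\eps)\bigr)\Bigr),\qquad\frac{\pi\beta}4=0.2200\ldots
\]
Now consider any harmonic expansion with error $\eps$. At $a=b=1$ it is a polynomial approximation to $t_+$, so it contains an order $j\ge(\beta/2+o(1))/\eps$. Its length is at least $H_j\ge\binom{d+j-2}{j}$. For $d=\lceil\eps^{-2}\rceil$ this is at least
\[
\exp\Bigl(\bigl(\tfrac\beta2+o(1)\bigr)\frac{\log(1/\eps)}{\eps}\Bigr).
\]
Whatever its radial factors, an expansion in full sets of harmonics is then longer than every fixed power of the optimal rank as $\eps\to0$.

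\section{Conclusion}
Up to polynomial factors and a small change of tolerance, the worst-case entrywise rank of a H\"older continuous isotropic kernel is an explicit function of the dimension and of a one-dimensional bandwidth. The harmonics in the HDF can be compressed, and a sketch inside their defining recursion does so in linear time. With suitable radial coefficients, the resulting rank is within a polylogarithmic factor of that of the best separable expansion, at a slightly larger tolerance.

Three questions remain. We do not know whether the table in Theorem~\ref{thm:alg} can be computed in time $Q$. We do not know in which dimensions a block partition can attain the square root saving left open by Remark~\ref{rem:block}. It would also be useful to have a counterpart of Theorem~\ref{thm:rank} for the Frobenius norm, which would describe the worst-case performance of the SVD.

\appendix
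\section{Derivation of the Energy Identity}\label{app:energy}
We prove Lemma~\ref{lem:energy}. With $t=\tanh(w/2)$ we have $\partial_w=\frac12(1-t^2)\partial_t$. Consider the constant coefficient operator
\[
\cP=\prod_{l=0}^{q-1}(l^2-\partial_w^2),
\]
whose Fourier multiplier is $((q-1)!)^2\,\xi^2M_{2q}(\xi)$.

Let $g$ be a polynomial of degree $j$. Since $\partial_wt^j=\frac j2(t^{j-1}-t^{j+1})$, the function $\cP G$ is a polynomial in $t$ of degree at most $j+2q$. Its coefficient of $t^{j+2q}$ is the leading coefficient of $g$ times $(-4)^{-q}(j)_{2q}$, where $(j)_{2q}=j(j+1)\cdots(j+2q-1)$.

Near $t=1$, the function $G$ is a convergent power series in $e^{-w}=(1-t)/(1+t)$. The operator $\cP$ annihilates $e^{-lw}$ for $0\le l<q$, so $\cP G$ vanishes to order $q$ at $t=1$. The same argument with $e^w$ applies at $t=-1$. Therefore
\begin{equation}\label{eq:T}
\cP G=4^{-q}(1-t^2)^q\,\mathcal{T}g,
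\end{equation}
where $\mathcal T$ is a linear operator on polynomials with $\mathcal{T}t^j=(j)_{2q}t^j+\text{lower order terms}$.

On $S^{2q}$ the measure $\mu$ is
\[
d\mu=\frac{(2q-1)!}{2^{2q-1}((q-1)!)^2}\,(1-t^2)^{q-1}\,dt .
\]
Since $dw=2\,dt/(1-t^2)$, equation~\eqref{eq:T} gives
\[
\frac{\cP G}{((q-1)!)^2}\,dw=\frac{\mathcal{T}g}{(2q-1)!}\,d\mu .
\]

Let $\tilde G(w)=\tilde g(t)$ be bounded and continuously differentiable in $w$, with $\tilde G'\in L^2$. Multiply the last identity by $\tilde G$ and integrate. All derivatives of $G$ of positive order decay exponentially, so we may integrate by parts once and use Plancherel's theorem:
\begin{equation}\label{eq:bilinear}
\frac1{2\pi}\int\overline{\widehat{\tilde G'}(\xi)}\;\widehat{G'}(\xi)\,M_{2q}(\xi)\,d\xi=\frac1{(2q-1)!}\int\tilde g\;\mathcal{T}g\,d\mu .
\end{equation}

When $\tilde g$ is also a polynomial, the left side is symmetric in $g$ and $\tilde g$. So $\mathcal T$ is symmetric in $L^2(\mu)$. It does not raise degrees, so $\mathcal{T}P_j$ is orthogonal to all polynomials of degree below $j$. Hence $\mathcal{T}P_j=(j)_{2q}P_j$. Moreover,
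\[
\int P_j^2\,d\mu=\frac1{H_j},\qquad H_j=\frac{(2j+2q-1)\,(j+2q-2)!}{j!\,(2q-1)!},\qquad\text{so}\qquad\frac{(j)_{2q}}{(2q-1)!\,H_j}=\omega_j .
\]

Taking $\tilde g=g$ in~\eqref{eq:bilinear} proves (a). For (b), let $\tilde G$ be the band-limited function, let $c_j$ be its coefficients, and take $g=P_j$. The right side of~\eqref{eq:bilinear} is $\omega_jc_j$. By (a) and the Cauchy--Schwarz inequality, the left side has modulus at most $(\omega_j\cE_q(\tilde G))^{1/2}$. \qed

\section{Bandwidth of a Kernel with One Break Point}\label{app:band}
We prove Corollary~\ref{cor:kink}. By the Paley--Wiener--Schwartz theorem, $\cB_\Omega$ consists of the entire functions of exponential type at most $\Omega$ that are real and bounded on $\R$.

Fix a real Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Suppose that $\Phi^{(s-1)}$ is Lipschitz on $\R$. The convolution of $\Phi$ with $\Omega\psi(\Omega w)$ is entire of type at most $\Omega$. All moments of $\psi$ of positive order vanish, so by Taylor's theorem this convolution is within $O(\Omega^{-s})$ of $\Phi$.

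Taking $\Phi=w_+^m$ and $s=m$ shows that $\beta_m<\infty$. If $\beta_m$ were zero, then $w_+^m$ minus a fixed entire function would be a uniform limit of functions in $\cB_1$. It would then lie in $\cB_1$ and be entire, which is false. So $\beta_m>0$. By scaling, the best error for $w_+^m$ with type $\Omega$ is $\beta_m\Omega^{-m}$.

Let $\rho(w_0)=\sigma$. All derivatives of $\rho(w)$ are bounded, and $|\rho'(w_0)|=\sigma(4-\sigma^2)/8$. By the chain rule,
\[
F(w)=\pm\frac{|\Delta|\,|\rho'(w_0)|^m}{m!}\,(w-w_0)_+^m+F_1(w),
\]
where $F_1^{(m)}$ is Lipschitz on $\R$. We can approximate $F_1$ to within $O(\Omega^{-m-1})$ by a function of type $\Omega$. The triangle inequality, used in both directions, shows that the distance from $F$ to $\cB_\Omega$ is $(\kappa/\Omega)^m+O(\Omega^{-m-1})$. Hence
\[
\Omega_\eps=\kappa\eps^{-1/m}+O(1).
\]

Apply Theorem~\ref{thm:rank} with $\eta=\eps^2/2$. The kernel is Lipschitz, so $\log Q=O(\log(d/\eps))$. With $\Omega=\kappa\eps^{-1/m}$ we have $\Omega_{\eps\pm\eta}=\Omega+O(1)$. Lemma~\ref{lem:basic} gives
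\[
\log r_\eps(k,d)=\log M_d(\Omega)+O(\log(d/\eps)).
\]

Finally, $\log(1+\Omega^2/s^2)$ decreases in $s$. So $\log M_d(\Omega)$ lies between its integrals over $[1,d/2]$ and $[0,d/2]$. An antiderivative is $s\log(1+\Omega^2/s^2)+2\Omega\arctan(s/\Omega)$. The two integrals differ by at most $\log(1+\Omega^2)+2$, and the second equals the main term of the corollary. \qed

\end{document}
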